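# Sharp Mismatch Thresholds for Bayesian Optimization with a Learned Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization usually refits its kernel while it runs. Guerra et al. bound the regret of GP-UCB in terms of the uniform distance $\Delta_t$ between the learned and true kernels. For $\Delta_t=t^{-a}$ and polylogarithmic information gain, their bound is sublinear for $a>2$ and reaches the known-kernel rate for $a\ge3$. We show that the critical exponent is $3/2$. Above it, GP-UCB keeps its known-kernel guarantee up to a constant, however the kernel depends on the data. Below it, stationary learned kernels can cause linear regret, even when the true kernel is squared exponential or Matérn with $\nu>1$. We then give an algorithm that has sublinear regret whenever the average mismatch tends to zero, without knowing the mismatch or the information gain. When the information gain is $\tilde O(T^\theta)$, its regret is $\tilde O(T^{1-(1-\theta)\min(a,1)/2})$. We prove that this exponent is minimax optimal for every $a>0$ and $\theta\in[0,1)$.

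## 1 Introduction

Consider an optimizer that relearns the kernel of its Gaussian Process (GP) surrogate after every query. This happens in hierarchical models such as Bidirectional Information Flow [10], where the parent kernel is a sum of continually retrained child kernels. The same noisy observations then determine both the kernel and the posterior, so the usual confidence bounds do not apply. How accurate must the learned kernel be for optimization to succeed?

The main theorem of Guerra et al. [10] gives a sufficient condition. It bounds the regret of GP-UCB by its known-kernel value plus a penalty of order at least
$$\sum_{t\le T}\Big(t^2\Delta_t+t\sqrt{\beta_t\Delta_t}\Big),\tag{1}$$
where $\beta_t$ is the exploration parameter. This leaves open how much of the penalty comes from the analysis, how much from GP-UCB, and how much from the problem itself.

We separate these three sources by proving: **(1)** a bound for the same algorithm whose penalty vanishes once $\Delta_t\lesssim\sqrt{\beta_t}\,t^{-3/2}$; **(2)** a linear-regret construction that matches this threshold up to logarithms; **(3)** a guarantee for a different algorithm that tolerates arbitrarily slow kernel learning; and **(4)** a matching lower bound for all algorithms.

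| | Sublinear regret | $\tilde O(\sqrt T)$ regret | Converse |
|---|---|---|---|
| GP-UCB, bound of [10] | $a>2$ | $a\ge3$ | none |
| GP-UCB, Theorem 1 | $a>3/2$ | $a>3/2$ | linear regret possible for $a<3/2$ |
| Algorithm 1, Theorem 3 | $a>0$ | $a\ge1$ | $\tilde\Omega(T^{1-a/2})$ for all algorithms, $a\le1$ |

*Table 1: Requirements on $\Delta_t\le t^{-a}$ when the information gain is polylogarithmic. The second row uses twice the oracle confidence width.*

## 2 Related Work

The closest work is Guerra et al. [10], whose setting we adopt. Posterior stability under kernel error has also been studied for kernel approximation [6, 9], Fourier-feature GP-UCB [17], and robust confidence bounds [8]. The design-independent bounds on the posterior mean in [6, 9, 10] grow as $t^2\Delta_t$. We obtain $t^{3/2}\Delta_t$ times a regularized posterior standard deviation, a form that the exploration bonus can absorb.

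Misspecified bandits [3, 5, 14] fix one kernel in advance and let the objective lie within $\epsilon$ of its RKHS ball. The resulting penalty is $\tilde O(\epsilon T\sqrt{\gamma_T})$, which Maran and Szepesvári [16] reduce to $\tilde O(\epsilon T)$ under localized eigendecay. There, $\gamma_T$ is the information gain of the learner's kernel. Here the kernel changes with the data, early kernels may be useless, and only the unknown true kernel has controlled information gain.

Other work restricts how the kernel is learned. Guarantees exist for constrained or scheduled hyperparameters [2, 21], finite kernel libraries [12], and maximum likelihood in a Bayesian Matérn model [20]. Bull [4] showed that parameter estimation can make noiseless expected improvement fail. These results concern particular families, whereas ours concern what mismatch alone can guarantee.

Several of our tools are borrowed. The control of regression weights by the posterior variance appears in [3, 19], and elimination with maximum-variance sampling in [3, 15]. The metric median is due to Nemirovski and Yudin; see [11]. Theorem 2 uses classical Riesz products. Theorem 4 adapts the nearly orthogonal features of [7, 14].

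## 3 Methodology

**Optimization Problem.** In round $t$ the learner chooses $x_t$ in a compact set $\mathcal X\subset\mathbb R^d$ and observes $y_t=f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. As in [10], maxima are assumed to be attained.

Before choosing $x_t$, the learner obtains a positive semidefinite kernel $k_t$, which may be any measurable function of the first $t-1$ rounds. Its mismatch to the true kernel $k^*$ is
$$\Delta_t=\sup_{x,x'}|k_t(x,x')-k^*(x,x')|.$$
We write $\gamma_n=\sup\frac12\log\det(I+\sigma^{-2}K^*)$, the supremum being over Gram matrices $K^*$ of $k^*$ at $n$ points, with repetitions allowed.

**Query Selection with GP-UCB.** Let $\mu_t,s_t$ be the posterior mean and standard deviation under $k_t$, given the first $t-1$ observations. Let $\tilde\mu_t,\tilde s_t$ be their oracle counterparts under $k^*$. GP-UCB maximizes $U_t=\mu_t+\sqrt{\beta_t}\,s_t$.

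We call $(b_t)$ an *oracle width* if, with probability at least $1-\delta$,
$$|f(x)-\tilde\mu_t(x)|\le b_t\tilde s_t(x)\qquad\text{for all }t,x.\tag{2}$$
If $f$ has RKHS norm at most $B$, then $b_t=B+\sqrt{2\gamma_{t-1}+2\log(1/\delta)}$ is one [1, Theorem 3.11]. Any smaller valid width can be used instead.

**Query Selection with a Frozen Kernel.** Algorithm 1 fixes a kernel before drawing the observations to which it is applied, so the kernel cannot fit their noise. It restarts at doubling times to undo mistakes caused by early kernels, and it takes a median because it cannot tell which recent kernels are accurate. Its inputs are $B,\sigma,\delta$ and fixed finite sets $\mathcal X_j\subset\mathcal X$. Put $L_j=\lceil2\log(2(j+2)^3|\mathcal X_j|/\delta)\rceil$.

> **Algorithm 1.** For each epoch $j=0,1,\dots$, covering rounds $2^j,\dots,2^{j+1}-1$:
>
> 1. Let $W_j=\{t\in\mathbb N:2^{j-1}<t\le2^j\}$. For each $t\in W_j$, find the smallest closed ball around $k_t$, in the uniform norm on $\mathcal X_j^2$, that contains $k_{t'}$ for more than half of $t'\in W_j$. Freeze a kernel $k$ whose ball has the least radius. Set $\mathcal A=\mathcal X_j$.
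> 2. For phases of size $m=1,2,4,\dots$, until the epoch ends:
>    - Choose $m$ points of $\mathcal A$ in turn. Each maximizes the posterior variance under $k$, with noise parameter $\sigma^2$, given the earlier points of this phase.
>    - Query each point $L_j$ times. Compute $\mu,s$ from the $m$ averages alone, using $k$ and noise parameter $\sigma^2$.
>    - Set $c=(2B+1)(\max_{\mathcal A}s+\sigma/\sqrt m)$. Keep the points $x\in\mathcal A$ with $\mu(x)\ge\max_{\mathcal A}\mu-2c$.

## 4 Theoretical Analysis

**The Threshold for GP-UCB.** We use the two assumptions of [10].

**Assumption 1 (Bounded RKHS Norm).** The objective lies in the RKHS $\mathcal H$ of $k^*$, with $\|f\|_{\mathcal H}\le B$.

**Assumption 2 (Bounded Kernel Variance).** The diagonals of $k^*$ and of every $k_t$ are at most $\kappa^2$.

Put $C=2\kappa^2/\log(1+\kappa^2/\sigma^2)$ and $Y=B\kappa+\sigma(1+\sqrt{2\log(2/\delta)})$.

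**Theorem 1 (Regret of GP-UCB with a Learned Kernel).** *Let Assumptions 1 and 2 hold, and let $(b_t)$ be an oracle width. Define $\bar\beta_T=\max_{t\le T}\beta_t$ and*
$$\rho_t=\frac{Yt^{3/2}\Delta_t}{\sigma^3}+\frac{\sqrt{\beta_t\,t\,\Delta_t}}{\sigma}.$$
*With probability at least $1-2\delta$, GP-UCB satisfies, for all $T$,*
$$R_T\le2\sqrt{T\bar\beta_T}\,\big(\sqrt{C\gamma_T}+2\sigma\big)+2(\kappa+\sigma)\sum_{t\le T}\big(b_t+\rho_t-\sqrt{\beta_t}\big)_+ .$$
*If $\sqrt{\beta_t}\ge2b_t$, the $t$-th summand is zero whenever*
$$\Delta_t\le\min\Big\{\frac{\sigma^3\sqrt{\beta_t}}{4Yt^{3/2}},\ \frac{\sigma^2}{16t}\Big\}.\tag{3}$$

With $\sqrt{\beta_t}=b_t$, both summands in (1) improve by a factor $\sqrt t$. With twice that width, condition (3) removes the penalty, and finitely many violations add only a constant. The converse applies to the following kernels.

**Assumption 3 (Smooth Decreasing Kernel).** The domain is $[0,1]^d$, and $k^*$ is stationary with unit diagonal. The map $\phi(x)=k^*(x,\cdot)$ is $\Lambda$-Lipschitz into $\mathcal H$. For $e=(1,\dots,1)/\sqrt d$, the limit $\dot\phi=\lim_{r\downarrow0}(\phi(re)-\phi(0))/r$ exists in $\mathcal H$, and $\dot\phi(x)\ge c_0\|x\|$ on $\mathcal X$ for some $c_0>0$.

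This holds for squared exponential kernels and for Matérn kernels with $\nu>1$, in every dimension and at every lengthscale (Appendix B.1).

**Theorem 2 (Linear Regret Beyond the Threshold).** *Let Assumption 3 hold, and let $0<\beta_t=o(t/\log^2t)$ be deterministic. There are a constant $M=M(k^*,d,\sigma)$ and a kernel learning rule, producing continuous kernels with diagonal at most $2$, such that for every $f\in\mathcal H$ the following hold almost surely.*

1. *For all sufficiently large $t$, the kernel $k_t$ is stationary and $\Delta_t\le M\sqrt{\beta_t+\log t}\;t^{-3/2}\log t$.*
2. *Every $U_t$ has a unique maximizer, and $R_T/T\to\max f-f(0)$.*

For $\beta_t\ge\log t$, the two thresholds differ by a single logarithm. The failure comes from overfitting. A kernel perturbation of size $\Delta$ that is aligned with the noise moves the fitted values by about $t\Delta$. Extrapolation from queries at distance about $t^{-1/2}$ from one point magnifies this to $t^{3/2}\Delta$.

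**The Optimal Dependence on Mismatch.** For $u>0$ and $n=\lceil u\rceil$, define
$$\psi(u)=\frac{\sqrt{C\gamma_n}+\sigma}{\sqrt n},\qquad\psi(\infty)=0.$$
This is the usual bound on the accuracy obtained from $u$ well-placed observations when $k^*$ is known.

**Theorem 3 (Regret with a Frozen Kernel).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,*
$$R_T\le160(2B+1)\Big[T\,\psi(T/L)+\sum_{t\le T}\psi(\sigma^2/\Delta_t)\Big]+D_T,$$
*where $L=\max_{2^j\le T}L_j$ and $D_T=\sum_{2^j\le T}2^j(\max_{\mathcal X}f-\max_{\mathcal X_j}f)$.*

The term $T\psi(T/L)$ is at most $\sqrt{LT}(\sqrt{C\gamma_T}+\sigma)$. The next term says that a mismatch $\Delta$ acts like a cap of $\sigma^2/\Delta$ on the sample size. On a finite domain, taking $\mathcal X_j=\mathcal X$ gives $D_T=0$.

**Corollary 1 (Consistency Suffices).** *Let $k^*$ be continuous, and let $\mathcal X_j$ be a smallest $2^{-j^2}$-net of $\mathcal X$. Then $L=O(\log^2T+\log(1/\delta))$. On the event of Theorem 3, $\sum_{t\le T}\Delta_t=o(T)$ implies $R_T=o(T)$. If $k^*$ is Hölder continuous, then also $D_T=O(1)$.*

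**Theorem 4 (Minimax Lower Bound).** *Fix $a>0$ and $\theta\in[0,1)$, and let $B=\sigma=\kappa=1$. For every sufficiently large $T$ and every algorithm, there is an instance satisfying Assumptions 1 and 2 in which:*

- *$|\mathcal X|\le2T$ and all kernels are stationary;*
- *$\gamma_n\le5n^\theta\log(1+n)$ for all $n$, and $\Delta_t\le t^{-a}$ for all $t\le T$;*
- *for an absolute constant $c>0$,*
$$\mathbb E R_T\ge c\,T^{1-(1-\theta)\min(a,1)/2}\big/\sqrt{\log T}.$$

On this class $\psi(u)=\tilde O(u^{-(1-\theta)/2})$. Theorem 3 with $\delta=1/T$ therefore matches Theorem 4 up to logarithms, without knowledge of $a$ or $\theta$.

**Corollary 2 (Hierarchical Kernels).** *Suppose $k^*=\sum_sk_s^*$ and $k_t=\sum_sk_{s,t}$ for finitely many children with mismatches $\Delta_{s,t}$. Then Theorems 1 and 3 hold with $\sum_s\Delta_{s,t}$ in place of $\Delta_t$.*

As in [10], this follows from $\Delta_t\le\sum_s\Delta_{s,t}$, since both bounds are nondecreasing in $\Delta_t$.

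## 5 Conclusion

We have determined, up to logarithms, how much uniform kernel error Bayesian optimization can tolerate. GP-UCB with a continually refitted kernel has a threshold at $t^{-3/2}$. Freezing the kernel and restarting recovers the known-kernel rate at $t^{-1}$, and degrades optimally for slower decay.

Some limitations remain. The learning rule in Theorem 2 is adversarial, so the theorem does not imply that maximum likelihood fails. It also does not cover Matérn kernels with $\nu\le1$, including the $\nu=1/2$ kernel in the experiments of [10], although both upper bounds do. Theorem 4 is a worst case over kernels and dimensions with a given information gain, and particular kernels may admit better rates.

## Appendix A. Regret Analysis of GP-UCB

### A.1 Setup and Notation

Fix points $x_1,\dots,x_n$, observations $y\in\mathbb R^n$, a number $t\ge\max(n,1)$, and a kernel $k$ with $|k-k^*|\le\Delta$. Let $K$ be its Gram matrix and put
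$$V=K+\sigma^2I,\qquad\mathbf k(x)=(k(x_i,x))_i,\qquad w(x)=V^{-1}\mathbf k(x).$$
The posterior mean is $\mu(x)=w(x)^\top y$. Tildes denote the corresponding quantities for $k^*$. For any $w\in\mathbb R^n$, write
$$k[x,w]=k(x,x)-2w^\top\mathbf k(x)+w^\top Kw\ge0.$$
Completing the square gives
$$s(x)^2=\min_w\{k[x,w]+\sigma^2\|w\|_2^2\},\tag{4}$$
with minimizer $w(x)$. Hence
$$\|w(x)\|_2\le\frac{s(x)}\sigma,\qquad1+\|w(x)\|_1\le\frac{\sqrt t}\sigma\Big(s(x)+\frac\sigma{\sqrt t}\Big).\tag{5}$$
Comparing entries gives
$$|k[x,w]-k^*[x,w]|\le\Delta(1+\|w\|_1)^2.\tag{6}$$
We also use the standard relations [18, Lemmas 5.3 and 5.4], valid for every sequence of points:
$$\sum_{i\le n}\log\Big(1+\frac{\tilde s_i(x_i)^2}{\sigma^2}\Big)=\log\det(I+\sigma^{-2}K^*),\qquad\sum_{i\le n}\tilde s_i(x_i)^2\le C\gamma_n.\tag{7}$$

### A.2 Foundational Lemmas

Both lemmas are deterministic, so $k$ may depend on $y$.

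**Lemma 1 (Mean Perturbation).** $|\mu(x)-\tilde\mu(x)|\le\sigma^{-3}t\Delta\|y\|_2\,(\tilde s(x)+\sigma/\sqrt t)$.

*Proof.* We have
$$V(w(x)-\tilde w(x))=\mathbf k(x)-\mathbf k^*(x)-(K-K^*)\tilde w(x).$$
Each entry on the right is at most $\Delta(1+\|\tilde w(x)\|_1)$ in absolute value. Since $\|V^{-1}\|\le\sigma^{-2}$, it follows that $\|w(x)-\tilde w(x)\|_2\le\sigma^{-2}\sqrt t\,\Delta(1+\|\tilde w(x)\|_1)$. Apply (5) for $k^*$ and the Cauchy–Schwarz inequality. ∎

**Lemma 2 (Standard Deviation Perturbation).** With $\xi=\sqrt{t\Delta}/\sigma$, we have $|s(x)-\tilde s(x)|\le\xi\,(\tilde s(x)+\sigma/\sqrt t)$.

*Proof.* Insert $\tilde w(x)$ in (4). By (6) and (5),
$$s\le\tilde s+\sqrt\Delta\,(1+\|\tilde w\|_1)\le\tilde s+\xi(\tilde s+\sigma/\sqrt t).$$
This settles the case $s\ge\tilde s$. If $s<\tilde s$, exchanging the kernels gives $\tilde s-s\le\xi(s+\sigma/\sqrt t)\le\xi(\tilde s+\sigma/\sqrt t)$. ∎

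### A.3 Instantaneous Regret Decomposition

By Gaussian concentration, $\|(\varepsilon_1,\dots,\varepsilon_n)\|_2\le\sigma(\sqrt n+\sqrt{2\log(2^n/\delta)})$ except with probability $\delta2^{-n}$. Thus, with probability at least $1-2\delta$, both (2) and $\|(y_1,\dots,y_{t-1})\|_2\le Y\sqrt t$ hold for all $t$. On this event, Lemmas 1 and 2 give
$$|U_t-\tilde\mu_t-\sqrt{\beta_t}\,\tilde s_t|\le\rho_t(\tilde s_t+\sigma/\sqrt t).$$
Let $E_t=(b_t+\rho_t-\sqrt{\beta_t})_+$, and let $x^*$ maximize $f$. Using (2) and $\tilde s_t\le\kappa$,
$$f(x^*)\le U_t(x^*)+\kappa E_t+\rho_t\sigma/\sqrt t,$$
$$U_t(x_t)\le f(x_t)+2\sqrt{\beta_t}\,\tilde s_t(x_t)+\kappa E_t+\rho_t\sigma/\sqrt t.$$
Since $U_t(x^*)\le U_t(x_t)$ and $\rho_t\le\sqrt{\beta_t}+E_t$,
$$f(x^*)-f(x_t)\le2\sqrt{\beta_t}\,\big(\tilde s_t(x_t)+\sigma/\sqrt t\big)+2(\kappa+\sigma)E_t.\tag{8}$$

### A.4 Proof of Theorem 1

Sum (8), using $\sum_{t\le T}\tilde s_t(x_t)\le\sqrt{TC\gamma_T}$ from (7) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Under (3), each of the two terms of $\rho_t$ is at most $\sqrt{\beta_t}/4$. If also $b_t\le\sqrt{\beta_t}/2$, then $E_t=0$. ∎

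## Appendix B. Lower Bound for GP-UCB

### B.1 Kernels Satisfying Assumption 3

Squared exponential kernels and Matérn kernels with $\nu>1$ have the form $\int\exp(-q\|x-x'\|^2)\,dP(q)$, where $P$ is a probability measure on $(0,\infty)$ with finite mean. In the Matérn case $P$ is inverse gamma with shape $\nu$. The spectral measure then has a finite second moment. Applied to the Fourier features, this gives the Lipschitz property and, by dominated convergence, the derivative $\dot\phi$. Finally,
$$\dot\phi(x)=2\langle e,x\rangle\int q\exp(-q\|x\|^2)\,dP(q)\ge c_0\|x\|,$$
because $\langle e,x\rangle\ge\|x\|/\sqrt d$ and $\|x\|^2\le d$ on the cube.

### B.2 The Learning Rule

**Target points.** Choose a strictly decreasing sequence $\eta_i\in(0,1)$, linearly independent over $\mathbb Q$, such that for some $\eta>0$,
$$\eta_i\sim\frac\eta{\sqrt i\log i},\qquad\frac{\Lambda^2}\sigma\Big(\sum_i\eta_i^2\Big)^{1/2}\le\frac{c_0}{4\Lambda}.\tag{9}$$
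The series converges, so the second condition is met by rescaling. Put $z_i=\eta_ie$. The rule will force $x_t=z_t$ in every round.

**Signs.** In round $t$, write $n=t-1$, $z=z_t$ and $N=\lfloor n/4\rfloor$. Define $u\in[-\frac12,\frac12]^n$ by:

- $u_i=\frac12$ for $i\le N$, and $u_i=-\frac12$ for $N<i\le2N$;
- $u_{2l-1}=-u_{2l}=\frac12\operatorname{sign}(y_{2l-1}-y_{2l})$ for $N<l\le2N$;
- $u_i=0$ for $i>4N$.

The first two blocks create a slope, and the pairs correlate $u$ with the noise.

**A stationary perturbation.** The vectors $v_i=z_i-z$, $i\le n$, are linearly independent over $\mathbb Q$. We can therefore choose $0<r\le\eta_t/\sqrt d$ so that the cubes
$$\mathcal C_q=\Big\{x:\big\|x-z-\textstyle\sum_iq_iv_i\big\|_\infty\le r\Big\},\qquad q\in\{-2,\dots,2\}^n,$$
are disjoint. Let $h(x)=\prod_{l=1}^d(1-|x^{(l)}|/r)_+$. Set $a(q)=\prod_{i:q_i\ne0}u_i$ for $q\in\{-1,0,1\}^n$, and $a(q)=0$ for other $q\in\mathbb Z^n$. Define
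$$g(x)=\sum_qa(q)\,h\Big(x-\sum_iq_iv_i\Big).$$
Its Fourier transform is $\hat h(\omega)\prod_i(1+2u_i\cos\langle\omega,v_i\rangle)\ge0$, so $g(x-x')$ is a continuous stationary kernel. By disjointness, $|g|\le g(0)=1$, and its Gram matrix at $z_1,\dots,z_n$ is
$$G=uu^\top+\operatorname{diag}(1-u_i^2).$$

**The rule.** Let $\Delta=M\sqrt{\beta_t+\log t}\;t^{-3/2}\log t$, with $M$ fixed in B.4. Note that $t\Delta\to0$. The *candidate* kernel is
$$k(x,x')=k^*(x,x')+\Delta g(x-x').$$
The rule outputs the candidate if $\Delta\le1$ and $z$ is the unique maximizer of its acquisition function $U=\mu+\sqrt{\beta_t}\,s$. Otherwise it outputs $h(x-z)h(x'-z)$. This fallback vanishes at all earlier queries, so its acquisition function is $\sqrt{\beta_t}\,h(x-z)$, which is also uniquely maximized at $z$.

Hence $x_t=z_t\to0$ always, which proves part 2 of Theorem 2. It remains to show that almost surely the candidate is used for all large $t$. The design is deterministic, and all asymptotic statements below hold almost surely as $t\to\infty$.

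### B.3 Foundational Lemmas

Define $\Phi:\mathbb R^n\to\mathcal H$ by $\Phi w=\sum_iw_i\phi(z_i)$, and put $Q=I-\Phi\tilde V^{-1}\Phi^*$. Since $\tilde V=\Phi^*\Phi+\sigma^2I$, the singular value decomposition gives
$$0\preceq Q\preceq I,\qquad\sigma^2\Phi\tilde V^{-1}=Q\Phi,\qquad\|\Phi\tilde V^{-1}\|\le\frac1{2\sigma}.\tag{10}$$
For the candidate kernel, let
$$\alpha=(\tilde V+\Delta G)^{-1}y,\qquad m=\Delta u^\top\alpha,\qquad p(x)=\Delta\sum_i\alpha_ig(x-z_i).$$
The strong law gives $\|\alpha\|_2\le\|y\|_2/\sigma^2=O(\sqrt t)$. Put $S=\sum_{i\le2N}u_i\eta_i$. By (9),
$$S\sim(2-\sqrt2)\,\eta\sqrt N/\log N\asymp\sqrt t/\log t.$$

**Lemma 3 (Fitting the Noise).** We have $\|\Phi u-S\dot\phi\|=o(S)$. For large $t$, $\|\tilde\mu\|_{\mathcal H}\le2\sqrt{\log t}$ and $m\ge t\Delta/(8\sigma)$.

*Proof.* Since $\sum_iu_i=0$, we have $\Phi u=\sum_iu_i(\phi(z_i)-\phi(0))$. The first $2N$ terms sum to $S\dot\phi+o(\sum_{i\le2N}\eta_i)=S\dot\phi+o(S)$. The pairs contribute at most $\frac\Lambda2\sum_l(\eta_{2l-1}-\eta_{2l})\le\Lambda/2$ in norm. This proves the first claim.

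Next, $\tilde\mu=(I-Q)f+\Phi\tilde V^{-1}\varepsilon$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Phi^*\Phi$. Compare $\Phi$ with the rank-one map $w\mapsto\phi(0)\sum_iw_i$. The Eckart–Young theorem gives $\sum_{i\ge2}\lambda_i\le\Lambda^2\sum_i\eta_i^2$. Therefore
$$\mathbb E\|\Phi\tilde V^{-1}\varepsilon\|^2=\sum_i\frac{\sigma^2\lambda_i}{(\lambda_i+\sigma^2)^2}\le\frac14+\frac{\Lambda^2}{\sigma^2}\sum_i\eta_i^2=O(1).$$
By (10) and Gaussian concentration, this norm exceeds its mean by $\sqrt{\log t}$ with probability at most $t^{-2}$. The Borel–Cantelli lemma proves the second claim.

Finally, $f(z_i)\to f(0)$ and $\mathbb E|\varepsilon_1-\varepsilon_2|=2\sigma/\sqrt\pi$. By the strong law, the first two blocks contribute $o(t)$ to $u^\top y$, and the pairs contribute $\sigma t/(4\sqrt\pi)+o(t)$. From $\alpha=\tilde V^{-1}(y-\Delta G\alpha)$ we obtain
$$\sigma^2u^\top\alpha=u^\top y-\langle\Phi u,\tilde\mu\rangle-\sigma^2\Delta\,u^\top\tilde V^{-1}G\alpha.$$
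Since $\|G\|\le t$, the last two terms are $O(S\sqrt{\log t})$ and $O(t^2\Delta)$, both $o(t)$. The third claim follows from $4\sqrt\pi<8$. ∎

The same identity for $\alpha$ decomposes the candidate's posterior mean as
$$\mu=\Phi\alpha+p=\tilde\mu+p-m\ell,\qquad\text{where }\ \ell=\Delta\Phi\tilde V^{-1}G\alpha/m\in\mathcal H.\tag{11}$$

**Lemma 4 (Spurious Slope).** Let $A=c_0S/(2\sigma^2)$. Then $\|\ell\|_{\mathcal H}=O(S)$, and for large $t$ we have $\ell(x)-\ell(0)\ge A\|x\|$ on $\mathcal X$.

*Proof.* The formula for $G$ gives $\|\Delta G\alpha/m-u\|_2\le\Delta\|\alpha\|_2/m=O(t^{-1/2})$. By (10) and Lemma 3, $\sigma^2\ell=SQ\dot\phi+o(S)$.

Because $\|\phi\|$ is constant, $\dot\phi(0)=\langle\dot\phi,\phi(0)\rangle=0$. Also $\|\dot\phi\|\le\Lambda$, so $|\dot\phi(z_i)|\le\Lambda^2\eta_i$. By (9) and (10),
$$\|Q\dot\phi-\dot\phi\|=\|\Phi\tilde V^{-1}\Phi^*\dot\phi\|\le c_0/(4\Lambda).$$
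Thus $\|\sigma^2\ell-S\dot\phi\|\le c_0S/(2\Lambda)$ for large $t$. Taking the inner product with $\phi(x)-\phi(0)$ gives $\sigma^2(\ell(x)-\ell(0))\ge c_0S\|x\|-c_0S\|x\|/2$. ∎

**Lemma 5 (Peak at the Target).** Put $\chi(x)=1-p(x)/m$ and $\zeta(x)=\max_i|g(x-z_i)-g(z-z_i)|$. For large $t$ we have $p(z)=m$ and, for all $x$,
$$\chi(x)\ge\tfrac13\min\{1,\|x-z\|/\eta_t\},\qquad\zeta(x)\le6\chi(x).$$

*Proof.* For $x\in\mathcal C_q$, let $\lambda=h(x-z-\sum_iq_iv_i)\in[0,1]$. Disjointness gives $g(x-z_i)=\lambda\,a(q-\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th coordinate vector. Outside all the cubes, every $g(x-z_i)$ vanishes.

If $q=0$, then $p(x)=\lambda m$. So $\chi(x)=1-\lambda\ge\|x-z\|_\infty/r\ge\|x-z\|/\eta_t$, and $\zeta(x)\le1-\lambda$.

Suppose $q$ has $J\ge1$ nonzero entries. If $q_i=0$, then $a(q-\mathbf e_i)=a(q)u_i$. For the other $J$ indices, $|a(q-\mathbf e_i)-a(q)u_i|\le3\cdot2^{-J}$. Since $|a(q)|\le\frac12$,
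$$p(x)\le m/2+3J2^{-J}\Delta\|\alpha\|_2\le m/2+2\Delta\|\alpha\|_2\le2m/3$$
for large $t$, uniformly in $q$. Hence $\chi\ge1/3$ outside $\mathcal C_0$, while $\zeta\le2$ everywhere. ∎

**Lemma 6 (Exploration Bonus).** $s(x)\le s(z)+\Lambda\|x-z\|+\sqrt t\,\Delta\,\zeta(x)/\sigma$.

*Proof.* Insert $w=w(z)$ in (4) at the point $x$:
$$s(x)^2\le\|\phi(x)-\Phi w\|^2+\Delta g[x,w]+\sigma^2\|w\|_2^2.$$
Replacing $\phi(x)$ by $\phi(z)$ changes the square root of the right side by at most $\Lambda\|x-z\|$. By (5), $g[x,w]-g[z,w]\le2\zeta(x)\|w\|_1\le2\zeta(x)\sqrt t\,s(z)/\sigma$. Conclude with $\sqrt{s^2+2sb}\le s+b$ for $s,b\ge0$. ∎

### B.4 Proof of Theorem 2

Take $t$ large. Since $\beta_t=o(t)$, Lemmas 3 and 5 give $\sqrt{\beta_tt}\,\Delta\zeta/\sigma\le m\chi/2$. By (11) and Lemma 6,
$$U(z)-U(x)\ge m\Big[\frac{\chi(x)}2+\ell(x)-\ell(z)\Big]-\Lambda\big(\|\tilde\mu\|+\sqrt{\beta_t}\big)\|x-z\|.$$
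Because $S\eta_t\to0$, we may assume $(A+\Lambda\|\ell\|)\eta_t\le1/6$. The bracket is then at least $A\|x-z\|$:

- If $\|x-z\|\le\eta_t$, it is at least $(\frac1{6\eta_t}-\Lambda\|\ell\|)\|x-z\|$, by Lemma 5.
- Otherwise, by Lemmas 4 and 5, it is at least $\frac16+A\|x\|-\Lambda\|\ell\|\eta_t\ge A(\|x\|+\eta_t)$, and $\|z\|=\eta_t$.

For large $t$ we have $A\ge c_1\sqrt t/\log t$, where $c_1>0$ depends only on $k^*,d,\sigma$. Lemma 3 now yields
$$U(z)-U(x)\ge\Big(\frac{c_1M}{8\sigma}-3\Lambda\Big)\sqrt{\beta_t+\log t}\;\|x-z\|.$$
With $M=25\Lambda\sigma/c_1$, this is positive for all $x\ne z$. So the candidate is used for all large $t$. It is stationary and has mismatch $\Delta$. ∎

## Appendix C. Regret Analysis with a Frozen Kernel

### C.1 Foundational Lemmas

**Lemma 7 (Properties of $\psi$).** The function $\psi$ is nonincreasing, and $\psi(u/c)\le\sqrt c\,\psi(u)$ for every integer $c\ge1$. Moreover, $\sup f-\inf f\le2B\psi(1)$.

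*Proof.* Apply Han's entropy inequality to a Gaussian vector with covariance $I+\sigma^{-2}K^*$. It shows that any $n+1$ points contain $n$ points whose log-determinant is at least $n/(n+1)$ times that of the whole set. So $\gamma_n/n$, and hence $\psi$, is nonincreasing. The second claim follows from $\lceil u\rceil\le c\lceil u/c\rceil$ and the monotonicity of $\gamma_n$. The third follows from $f(x)^2\le B^2k^*(x,x)\le B^2C\gamma_1$. ∎

Let $M_j$ be the $(\lfloor|W_j|/2\rfloor+1)$-th smallest of the values $\Delta_t$, $t\in W_j$.

**Lemma 8 (Median Kernel).** The kernel frozen in epoch $j$ has mismatch at most $3M_j$ on $\mathcal X_j$, and
$$2^j\psi(\sigma^2/M_j)\le4\sum_{t\in W_j}\psi(\sigma^2/\Delta_t).$$

*Proof.* The indices with $\Delta_t\le M_j$ form a strict majority, and their kernels lie within $2M_j$ of one another. So the selected ball has radius at most $2M_j$. It contains one of these kernels, because two strict majorities intersect. This proves the first claim. For the second, at least $|W_j|/2\ge2^j/4$ indices have $\Delta_t\ge M_j$. ∎

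Conditionally on the history before a phase, its kernel, active set, design and weights are fixed. Let $\bar\varepsilon$ be its vector of averaged noise. By (5), $w(x)^\top\bar\varepsilon$ is centered Gaussian with variance at most $s(x)^2/L_j$. Epoch $j$ completes at most $j+1$ phases, and $\sum_j2(j+1)|\mathcal X_j|\exp(-L_j/2)\le\delta$. Hence, with probability at least $1-\delta$,
$$|w(x)^\top\bar\varepsilon|\le s(x)\quad\text{for every active }x\text{ in every completed phase.}\tag{12}$$
We work on this event. In epoch $j$, call $\max_{\mathcal X_j}f-f(x)$ the *gap* of $x$, and put $\Delta=3M_j$.

**Lemma 9 (Reliable Phases).** After a completed phase of size $m\le\sigma^2/\Delta$, every active point has gap at most $8(2B+1)\psi(m)$.

*Proof.* Apply (4)–(6) with $t=m$, so that $\sqrt{t\Delta}/\sigma\le1$. For every active $x$, the reproducing property and (12) give
$$|f(x)-\mu(x)|\le B\sqrt{k^*[x,w(x)]}+s(x)\le B\big(2s(x)+\sigma/\sqrt m\big)+s(x)\le c.$$
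The same bound holds in all earlier phases of the epoch, which are smaller. So a maximizer of $f$ on $\mathcal X_j$ has not been eliminated, and every survivor has gap at most $4c$.

Conditioning reduces variance, so $\max_{\mathcal A}s$ is at most the standard deviation of each design point at the time it was chosen. By Lemma 2 with $t=m$, this is at most twice its oracle value plus $\sigma/\sqrt m$. Averaging over the $m$ points and using (7),
$$\max_{\mathcal A}s\le2\sqrt{C\gamma_m/m}+\sigma/\sqrt m.$$
Thus $c\le2(2B+1)\psi(m)$. ∎

### C.2 Instantaneous Regret

Suppose the $\tau$-th round of epoch $j$ lies in the phase of size $2^i$. Then $\tau/L_j<2^{i+1}$. Put $u=\min(\tau/L_j,\sigma^2/\Delta)$.

If $u\le4$, the gap of the query is at most $2B\psi(u/4)$ by Lemma 7. Otherwise choose a power of two $m\in[u/4,u/2)$. The phase of size $m$ is already complete and satisfies the hypothesis of Lemma 9. Active sets only shrink within an epoch, so the gap is at most $8(2B+1)\psi(u/4)$. In both cases Lemma 7 bounds the gap by
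$$16(2B+1)\big[\psi(\tau/L_j)+\sqrt3\,\psi(\sigma^2/M_j)\big].\tag{13}$$

### C.3 Proof of Theorem 3

Sum (13) over $\tau\le2^j$ and over epochs with $2^j\le T$. Lemma 7 with $c=\lceil T/\tau\rceil$ gives $\psi(\tau/L_j)\le\sqrt{2T/\tau}\,\psi(T/L)$. The first terms in the bracket therefore sum to at most
$$2\sqrt{2T}\,\psi(T/L)\sum_{2^j\le T}2^{j/2}\le10\,T\psi(T/L).$$
The windows $W_j$ are disjoint subsets of $\{1,\dots,T\}$. By Lemma 8, the second terms sum to at most $7\sum_{t\le T}\psi(\sigma^2/\Delta_t)$. Passing from gaps to regret adds at most $D_T$. ∎

### C.4 Proof of Corollary 1

We have $\log|\mathcal X_j|=O(j^2)$, which gives the bound on $L$. Uniform continuity of $f$ gives $D_T=o(T)$. If $k^*$ is Hölder continuous, so is $f$, and the series defining $D_T$ converges.

Fix $\epsilon>0$ and partition $\mathcal X$ into finitely many cells on which $\|k^*(x,\cdot)-k^*(x',\cdot)\|_{\mathcal H}\le\epsilon$. If the cell of $x$ already contains $q\ge1$ queries, putting weight $1/q$ on each in (4) gives $\tilde s(x)^2\le\epsilon^2+\sigma^2/q$. By (7), $\gamma_n\le n\epsilon^2/(2\sigma^2)+O_\epsilon(\log n)$. Hence $\psi(u)\to0$ as $u\to\infty$, and $T\psi(T/L)=o(T)$.

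Finally, $\psi(\sigma^2/\Delta_t)\le\psi(\sigma^2/\epsilon)+\psi(1)\Delta_t/\epsilon$. Average over $t\le T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

## Appendix D. Minimax Lower Bound

### D.1 Two Elementary Bounds

Let $\sigma=1$. By concavity of the logarithm, a kernel of rank at most $D$ with diagonal at most $v$ has $\gamma_n\le\frac D2\log(1+nv/D)$. Also, for $Z\ge1$,
$$Z^\theta\log(1+n/Z)\le n^\theta\log(1+n)/\log2.\tag{14}$$
For $n\ge Z$ this is immediate. For $n<Z$, use $\log(1+n/Z)\le(n/Z)^\theta$.

### D.2 Proof of Theorem 4 for $a\le1$

Set
$$N=2T,\quad\Delta=T^{-a},\quad D=\lceil T^{a\theta}\rceil,\quad\epsilon=2\sqrt{(\log N)/D},\quad H=\sqrt\Delta/\epsilon.$$
By Hoeffding's inequality, two independent uniform vectors in $\{\pm D^{-1/2}\}^D$ have inner product exceeding $\epsilon$ in absolute value with probability at most $2N^{-2}$. A union bound gives such vectors $v_1,\dots,v_N$ with $|\langle v_p,v_q\rangle|\le\epsilon$ for all $p\ne q$.

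Let $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_N\}\subset\mathbb R^N$. In every round the learner receives
$$k(\mathbf e_p,\mathbf e_q)=H^2\langle v_p,v_q\rangle.$$
This kernel is stationary: it is $H^2$ times an average of $D$ kernels $\cos\langle\omega,x-x'\rangle$ with $\omega\in\{0,\pi\}^N$.

For each $j\le N$, choose $\omega^j\in\mathbb R^N$ with $\epsilon\cos\omega^j_p=\mathbf 1\{p=j\}-\langle v_p,v_j\rangle$ for all $p$. Define
$$k_j^*(x,x')=k(x,x')+\Delta\cos\langle\omega^j,x-x'\rangle.$$
This stationary kernel has features $(Hv_p,\sqrt\Delta\cos\omega^j_p,\sqrt\Delta\sin\omega^j_p)$. The unit coefficient vector $(v_j,1,0)/\sqrt2$ represents
$$f_j(\mathbf e_p)=\frac H{\sqrt2}\,\mathbf 1\{p=j\},$$
so $f_j$ has norm at most $1$. The mismatch is $\Delta\le t^{-a}$ for $t\le T$. The diagonal is $H^2+\Delta\le(D+1)\Delta$, which is at most $1$ for large $T$. The rank is at most $D+2\le4T^{a\theta}$. Hence $\gamma_n\le2T^{a\theta}\log(1+n/T^a)$, and (14) gives the required bound on $\gamma_n$.

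Run the algorithm with kernel $k$ and objective zero. It visits at most $T$ of the $2T$ points, so some $\mathbf e_j$ remains unvisited with probability at least $1/2$. The same holds under $f_j$, since the two runs can be coupled to agree until $\mathbf e_j$ is queried. On the instance $(k_j^*,f_j)$, therefore,
$$\mathbb ER_T\ge\frac{HT}{2\sqrt2}\ge\frac{T^{1-a(1-\theta)/2}}{4\sqrt{2\log(2T)}}.\qquad∎$$

### D.3 Proof of Theorem 4 for $a>1$

Let $D=\lceil T^\theta\rceil+1\le3T^\theta$ and $\mathcal X=\{1,\dots,D\}$. Take $k_t=k^*=(2D/T)(1-|x-x'|)_+$, whose Gram matrix on $\mathcal X$ is $(2D/T)I$. For large $T$ its diagonal is at most $1$. Also
$$\gamma_n\le\tfrac D2\log(1+2n/T)\le3T^\theta\log(1+n/T),$$
so (14) gives the required bound on $\gamma_n$.

By [13, Theorem 15.2 and its proof], for $T\ge D-1$ every algorithm has expected regret at least $\sqrt{(D-1)T}/27$ on some $D$-armed unit-variance Gaussian bandit of the following form. The mean vector has at most two nonzero entries, bounded by $b$ and $2b$ respectively, where $b^2=(D-1)/(4T)$. Its squared RKHS norm is at most $5b^2T/(2D)<1$, so the instance is admissible. Thus $\mathbb ER_T\ge T^{(1+\theta)/2}/27$. ∎
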